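# When Can a Crowd Settle? An Exact Characterization of Limit Beliefs in Misspecified Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen (2025) shows that the possible limits of misspecified social learning lie between the strict and the weak minimizers of the weighted $p$-entropy, when everyone uses one aggregator with a power-mean tail. This paper obtains a necessary and sufficient condition in a much larger model. Individuals may use different rules with arbitrary monotone homogeneous tails, on any fixed or stationary ergodic network. If the rules approach their tails with relative error $o(1/\log(1/\varepsilon))$ at distance $\varepsilon$ from certainty, society settles on a state with positive probability exactly when that state strictly minimizes a *network entropy*. This error rate is optimal. In Chen's model the critical constant is half the smallest variance among the tied comparisons.

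**JEL Classification:** D81, D83, D85

**Keywords:** Social learning, model misspecification, networks, Lyapunov exponents, Lamperti's problem

> "If a man will begin with certainties, he shall end in doubts."
>
> —Francis Bacon, *The Advancement of Learning*

## 1 Introduction

People who keep exchanging opinions as evidence arrives may become certain of the truth, become certain of something false, or remain undecided forever. The outcome depends on how they read the evidence and how they combine their opinions. Which states can such a group settle on?

When evidence is read correctly, many averaging rules lead to the truth (Molavi et al., 2018). Chen (2025) shows that misspecification changes this. In that model everyone adopts the same social belief, formed by an aggregator that resembles a power mean near certainty. Chen's Theorem 1 says that every limit belief is a point mass on a *weak* minimizer of the weighted $p$-entropy, and that every *strict* minimizer is a limit with positive probability.

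Two questions remain. The theorem does not decide what happens at a tie, where a minimizer is weak but not strict. It also does not cover societies whose members listen to different people or aggregate in different ways. The following example illustrates both questions.

**Example 1 (A Tie).** There are two states and two individuals, who average their beliefs arithmetically with equal weights. Their independent binary signals match the true state $\theta^*$ with probability $0.6$, but they treat the log-likelihood ratios as $\pm h$. Chen's divergence between the false state and $\theta^*$ is
$$0.48\log\cosh h-0.2h,$$
which has a unique positive zero $h^*\approx0.949$. The truth is a possible limit for $h<h^*$ and is not for $h>h^*$. This paper adds two conclusions.

- **At the tie.** When $h=h^*$, beliefs almost surely fail to converge. Yet another rule with the same order and weights, and satisfying Chen's assumptions, learns the truth with positive probability.
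- **On a network.** For any $h$, the truth is a possible limit if both individuals put a common weight close enough to one on their own beliefs, although their influence remains equal.

Theorem 1 gives the exact criterion. Each individual has an aggregator whose tail may be any monotone homogeneous function, such as a power mean, a median, or a minimum. The network may be directed, disconnected, and random. Under an accuracy condition that all of these rules satisfy, a state is a possible limit if and only if it strictly minimizes the network entropy. The same quantity gives the exact rate of convergence.

Theorem 2 shows that the order of accuracy required cannot be weakened, and finds the critical constant for a common aggregator. When a state is tied with several rivals, the constant is determined by the *least* noisy comparison, even though the state must eventually defeat them all.

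### 1.1 Related Literature

**Misspecified Social Learning.** The closest paper is Chen (2025), from which we take the two-stage model and the strategy of combining a local approximation with accessibility. Local stability criteria based on strict inequalities are also central to Bohren and Hauser (2021) and Frick et al. (2023). Away from ties, our proof combines this strategy with the subadditive ergodic theorem. Ties require a different argument.

**Non-Bayesian Learning on Networks.** The network updating scheme follows Molavi et al. (2018). Oukaci et al. (2026) prove correct learning for heterogeneous, time-varying, smooth homogeneous rules of bounded curvature. Kayaalp et al. (2022) identify the learning rate of arithmetic averaging as a Lyapunov exponent. These results assume correct specification and strong connectivity. Cerreia-Vioglio et al. (2024) study monotone, translation-invariant aggregators without a continuing flow of signals.

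**Critical Stochastic Dynamics.** Growth rates of random monotone homogeneous maps are obtained from Kingman (1968) by Vincent (1997). Nguyen and Strickler (2020) prove extinction in time average for several population models with zero growth rate, whereas we study convergence of paths. With one tied rival, the constant in Theorem 2 is the classical threshold of Lamperti (1960), whose Lyapunov-function method we extend to several ties.

Section 2 sets up the model, and Section 3 defines the network entropy. Section 4 gives the characterization, and Section 5 its sharpness. Section 6 treats nonstationary networks, and Section 7 concludes. Proofs are in the Appendix.

## 2 Model Setup

There is a finite state space $\Theta$ with $|\Theta|\ge2$ and a set of individuals $N=\{1,\dots,n\}$, each with a full-support prior. The belief profile at date $t$ is $\mu_t=(\mu_{i,t})_{i\in N}$. We write $\mu(\theta)=(\mu_i(\theta))_{i\in N}$, and $\mu_t\to\delta_\theta$ when every individual's belief converges to the point mass on $\theta$.

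### 2.1 Social Learning Stage

At date $t$, a *regime* $\xi_t$ determines who listens to whom, and how. Regimes form a stationary ergodic sequence in a countable set, each with positive probability. A fixed network is the case of one regime. Individual $i$ forms the belief
$$v_{i,t}=F_i^{\xi_t}(\mu_{t-1}),\qquad F_i^\xi:\Delta_{++}(\Theta)^n\to\Delta_{++}(\Theta).$$
There is a *common aggregator* if $F_i^\xi$ depends on neither $i$ nor $\xi$.

A *mean* is a weakly increasing function $G:\mathbb R^n_{++}\to\mathbb R_{++}$ that is homogeneous of degree one and has $G(\mathbf 1)=1$. Society's *confidence* in $\theta$ is
$$m_\theta(\mu)=\min_{i}\min_{\theta'\ne\theta}\log\frac{\mu_i(\theta)}{\mu_i(\theta')}.$$
At a small distance $\varepsilon$ from unanimous certainty in $\theta$, it equals $\log(1/\varepsilon)+O(1)$.

**Assumption 1 (Homogeneous Tails).** *There are means $G_i^\xi$ such that, for every $\theta$,*
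$$\eta_\theta(\mu)\equiv\sup_{i,\ \xi,\ \theta'\neq\theta}\left|\log\frac{F_i^\xi(\mu)(\theta')}{G_i^\xi(\mu(\theta'))}\right|\to0\quad\text{as }m_\theta(\mu)\to\infty.$$

The *error constant* at $\theta$ is
$$c_\theta(F)=\limsup_{m_\theta(\mu)\to\infty}m_\theta(\mu)\,\eta_\theta(\mu)\in[0,\infty].$$

**Example 2 (Normalized Rules).** For any means, let $F_i^\xi(\mu)(\theta)$ be proportional to $G_i^\xi(\mu(\theta))$. The normalizing factor is $1+O(e^{-m_\theta})$, so $c_\theta(F)=0$. This covers power means with individual-specific orders and neighbors, medians, trimmed means, minima, and maxima.

### 2.2 Private Learning Stage

Signal profiles $s_t=(s_{i,t})_i$ are i.i.d. over time and independent of the regimes. Their true distribution $l^*$ has full support on a finite set $S=\prod_iS_i$. Individual $i$ perceives full-support distributions $\hat l_i(\cdot|\theta)$, distinct for distinct states, and updates by
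$$\mu_{i,t}(\theta)\propto v_{i,t}(\theta)\,\hat l_i(s_{i,t}|\theta).$$

**Assumption 2 (Accessibility).** *For every $\theta$ and $L$ there is a date $T$ such that, whatever the regimes, some signal history gives $m_\theta(\mu_T)\ge L$.*

### 2.3 Discussion of Assumptions

**Accessibility.** On a fixed network, accessibility of $\theta$ is plainly necessary for convergence to $\delta_\theta$. Say that perceptions have *good news* if, for every $i$ and $\theta$, some signal is strictly more likely under $\hat l_i(\cdot|\theta)$ than under any other state. This is Chen's Assumption 5. Normalized rules never reduce confidence, so with good news they satisfy Assumption 2.

We call a fixed network *irreducible* if, for all $\theta$, $\lambda>0$ and $L$, there is $T$ such that, whenever $\max_iv_{i,t}(\theta)\ge\lambda$, some signals $s_t,\dots,s_{t+T}$ give $m_\theta(\mu_{t+T})\ge L$. This implies accessibility. For a common aggregator it is Chen's Assumption 2.

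**Consensus.** Isolated individuals can settle on different states. We call the rules *non-polarizing* if, for every non-unanimous profile $\bar\mu$ of point masses, some regime satisfies
$$\liminf_{\mu\to\bar\mu}\max_i\|F_i^\xi(\mu)-\bar\mu_i\|>0.$$
A common aggregator is non-polarizing. So are normalized power means of positive order on a connected network. This property is assumed only where stated.

Chen's model is the special case of an irreducible common aggregator whose tail is a weighted power mean. Preservation of full support, which is implicit there, is explicit here.

## 3 The Network Entropy

For $\theta'\ne\theta$, define positive random vectors by $r_0=\mathbf 1$ and
$$r_{i,t}=\frac{\hat l_i(s_{i,t}|\theta')}{\hat l_i(s_{i,t}|\theta)}\,G_i^{\xi_t}(r_{t-1}).\tag{1}$$
This recursion tracks a small belief in $\theta'$ in a society that is nearly sure of $\theta$.

**Definition 1 (Network Entropy).** Let
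$$\mathcal D(\theta',\theta)=\inf_{t\ge1}\frac1t\,\mathbb E\log\max_ir_{i,t}.$$
A state $\theta$ is a *weak minimizer* if $\mathcal D(\theta',\theta)\le0$ for all $\theta'\ne\theta$. It is a *strict minimizer*, written $\theta\in\hat\Theta$, if all these inequalities are strict.

**Lemma 1 (Growth Rate).** *Almost surely, $t^{-1}\log\max_ir_{i,t}\to\mathcal D(\theta',\theta)$. For a common aggregator with tail $G$,*
$$\mathcal D(\theta',\theta)=\mathbb E\log G\left(\left(\frac{\hat l_i(s_i|\theta')}{\hat l_i(s_i|\theta)}\right)_{i\in N}\right).\tag{2}$$

For a weighted power mean, (2) is Chen's weighted $p$-entropy.

The infimum in Definition 1 explains the network claim in Example 1. With self-weight one, each $\log r_{i,t}$ is a random walk with drift $-0.2h$, so $\mathbb E\log\max_ir_{i,t}<0$ for some $t$. By continuity this persists for self-weights near one, and then $\theta^*\in\hat\Theta$.

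## 4 Characterization of Asymptotic Beliefs

### 4.1 The Exact Criterion

**Theorem 1 (Exact Characterization of Convergence).** *There is a constant $c_0>0$, depending only on the true and perceived signal distributions, such that the following hold under Assumptions 1 and 2.*

*(i) If $c_\theta(F)<c_0$, then*
$$\mathbb P(\mu_t\to\delta_\theta)>0\quad\Longleftrightarrow\quad\theta\in\hat\Theta.$$
*For any value of $c_\theta(F)$, being a strict minimizer is sufficient and being a weak minimizer is necessary.*

*(ii) Almost surely on $\{\mu_t\to\delta_\theta\}$, for every $\theta'\neq\theta$,*
$$\frac1t\log\max_i\mu_{i,t}(\theta')\to\mathcal D(\theta',\theta).$$

*(iii) If the rules are non-polarizing, then almost surely on the event that $\mu_t$ converges, $\mu_t\to\delta_\theta$ for some $\theta$.*

Chen's Theorem 1 is a special case of part (iii) and the last sentence of part (i). The constant $c_0$ is the same for all networks and all tails. In particular, the equivalence holds for every normalized rule satisfying Assumption 2. Under such a rule, convergence to a state is exponentially fast whenever it occurs.

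#### 4.1.1 Proof Sketch of Theorem 1

**Local Approximation.** In logarithms, (1) is nonexpansive. Approximation errors therefore add up but are never amplified. They total $o(t)$ along a convergent path, which settles every case except a tie.

**Ruling Out Ties.** At a tie, confidence need not be Markov or have a small one-step drift, and disagreement may be unbounded. Lamperti's one-dimensional argument is therefore unavailable. Monotonicity still forces downward fluctuations of order $\sqrt t$, so we must show that the errors total only a small multiple of $\sqrt t$.

Errors are largest when confidence is low. But if confidence has an appreciable chance of being below $\ell$, then the tail recursion over the preceding $\ell^2$ periods has a comparable chance of ending below $-\ell$. In that case either beliefs have left the neighborhood of $\delta_\theta$, or the errors were large. Thus the time spent at low confidence and the accumulated error bound each other. For small $c_\theta(F)$, these bounds imply that the expected time below $\ell$ before leaving is $O(\ell^2)$, which gives the required estimate.

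### 4.2 Oscillations and Almost-Sure Learning

The first corollary is immediate from Theorem 1. It turns parts (i) and (ii) of Chen's Corollary 3 into equivalences. The second removes the no-indifference assumption from the convergence statement in Chen's Proposition 1. Both assume $c_\theta(F)<c_0$ for all $\theta$.

**Corollary 1 (Oscillations and Multiple Limits).** *For non-polarizing rules, beliefs almost surely fail to converge if and only if $\hat\Theta=\emptyset$. Several limits have positive probability if and only if $|\hat\Theta|>1$.*

**Corollary 2 (Two States).** *Suppose $|\Theta|=2$ and the network is fixed and irreducible. If $\hat\Theta\neq\emptyset$, then almost surely $\mu_t\to\delta_\theta$ for some $\theta\in\hat\Theta$. The true state $\theta^*$ is learned almost surely if and only if $\hat\Theta=\{\theta^*\}$.*

## 5 Ties and Learning Robustness

How inaccurate must a rule be before a tie can be broken? Consider a common aggregator with tail $G$, and a weak minimizer $\theta\notin\hat\Theta$. Let $\sigma_{\theta'}^2$ be the variance of the random variable whose expectation appears in (2), and put
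$$c^*=\frac12\min\{\sigma^2_{\theta'}:\theta'\neq\theta,\ \mathcal D(\theta',\theta)=0\}.$$

**Theorem 2 (Sharp Accuracy Threshold).** *The constant $c^*$ is positive, and:*

*(i) Every common aggregator with tail $G$ and $c_\theta(F)<c^*$ has $\mathbb P(\mu_t\to\delta_\theta)=0$.*

*(ii) Suppose perceptions have good news. For every $c>c^*$ there is a continuous, irreducible common aggregator with tail $G$ and $c_\theta(F)\le c$ such that $\mathbb P(\mu_t\to\delta_\theta)>0$ from every profile of full-support priors.*

In Example 1, $c^*\approx0.27$. Theorem 2 shows that the order and weights of a rule cannot decide a tie. It also shows that the accuracy condition in Theorem 1 cannot be replaced by $c_\theta(F)<\infty$.

The minimum in $c^*$ arises because the permitted error is governed by the most plausible rival. A rule can let the least noisy rival fade very slowly. This keeps confidence low, and the larger errors then permitted suffice to eliminate the noisier rivals.

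## 6 Extension: Nonstationary Networks

The main estimate does not use stationarity. It therefore applies when rules change arbitrarily over time, as in Oukaci et al. (2026), and no growth rate need exist.

**Proposition 1 (Square-Root Barrier).** *Let the regimes be any deterministic sequence. Suppose Assumption 1 holds and $c_\theta(F)=0$. If $\mathbb P(\mu_t\to\delta_\theta)>0$, then for every $\theta'\ne\theta$ the recursion (1) satisfies*
$$t^{-1/2}\,\mathbb E\log\max_ir_{i,t}\to-\infty.$$

## 7 Conclusion

For accurate rules on any stationary ergodic network, the states on which society can settle are exactly the strict minimizers of the network entropy. Sustaining any other weak minimizer requires errors of order at least $1/\log(1/\varepsilon)$. We have not determined the critical constant on general networks, the borderline case $c_\theta(F)=c^*$, or when convergence has probability one with three or more states.

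## A Proofs

Besides standard martingale results and Birkhoff's theorem, we use two published results.

- **Kingman (1968).** Let $z_{u,t}$ be a stationary array over an ergodic sequence, with $z_{u,w}\ge z_{u,t}+z_{t,w}$ for $u\le t\le w$ and $|z_{u,t}|\le B(t-u)$. Then $z_{0,t}/t\to\sup_j\mathbb Ez_{0,j}/j$ almost surely.
- **McDiarmid (1989).** Let $Z$ be a function of $W$ independent variables that changes by at most $2B$ when one variable changes. For $x>0$, each of the events $\pm(Z-\mathbb EZ)\ge x\sqrt W$ has probability at most $e^{-x^2/(2B^2)}$.

### A.1 Log Odds and Proof of Lemma 1

Fix $\theta$. Let $K=\Theta\setminus\{\theta\}$ and $m_t=m_\theta(\mu_t)$. For a vector $y$, write $\min y$ and $\max y$ for its extreme coordinates and $\|y\|$ for its sup norm. For $k\in K$ define
$$Y^k_{i,t}=\log\frac{\mu_{i,t}(\theta)}{\mu_{i,t}(k)},\qquad X_i^k(s)=\log\frac{\hat l_i(s_i|\theta)}{\hat l_i(s_i|k)},\qquad g_i^\xi(y)=-\log G_i^\xi(e^{-y_1},\dots,e^{-y_n}).$$
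The map $g^\xi$ is monotone, fixes $0$, and commutes with adding a multiple of $\mathbf 1$. Hence it is nonexpansive. Set
$$B=\max_{i,k,s}|X_i^k(s)|,\qquad \kappa=\min_{i,k}\Big(\max_sX_i^k(s)-\min_sX_i^k(s)\Big),\qquad q=\min_sl^*(s).$$
Here $\kappa>0$, because distinct distributions cannot have a constant likelihood ratio.

Define the error vector $e_t^k$ by
$$Y_t^k=g^{\xi_t}(Y_{t-1}^k)+X^k(s_t)+e_t^k.$$
It depends only on $\xi_t$ and $\mu_{t-1}$. At confidence $m$, both $\mu_i(\theta)$ and $F_i^\xi(\mu)(\theta)$ are $1-O(e^{-m})$, uniformly in $i$ and $\xi$. Therefore
$$\|e_t^k\|\le\eta_\theta(\mu_{t-1})+O(e^{-m_{t-1}})\quad\text{as }m_{t-1}\to\infty.\tag{3}$$

Let $Z^k_{u,t}(y)$ be the value at date $t$ of the same recursion without errors, started from $y$ at date $u$. Put $z^k_{u,t}=\min Z^k_{u,t}(0)$. The properties of $g^\xi$ give
$$\|Y_t^k-Z_{u,t}^k(Y_u^k)\|\le\sum_{j=u+1}^t\|e_j^k\|,\tag{4}$$
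$$\min y+z_{u,t}^k\le\min Z_{u,t}^k(y)\le\max y+z_{u,t}^k.\tag{5}$$

By (5), $z^k$ is superadditive, and $|z_{u,t}^k|\le B(t-u)$. The sequence $(\xi_t,s_t)$ is ergodic, being the independent product of an ergodic sequence and an i.i.d. one. Since $z_{0,t}^k=-\log\max_ir_{i,t}$, Kingman's theorem gives
$$z_{0,t}^k/t\to-\mathcal D(k,\theta)\quad\text{a.s.}\tag{6}$$
For a common tail, homogeneity makes $\log G(r_t)$ a random walk whose increment is the variable in (2). Also $|\log r_{i,t}-\log G(r_{t-1})|\le B$. This proves (2). □

### A.2 Proof of Theorem 1

#### A.2.1 Parts (ii) and (iii)

On $\{\mu_t\to\delta_\theta\}$, the errors tend to zero by (3). Then (4)–(6) give $t^{-1}\min Y_t^k\to-\mathcal D(k,\theta)$, which proves (ii). Since $\min Y^k_t\to\infty$ on this event, it can have positive probability only if $\theta$ is a weak minimizer.

For (iii), fix $i$ and two states. Given the past and the regimes, two signals lead to values of $i$'s log odds that differ by at least $\kappa$. So the log odds move by at least $\kappa/2$ with conditional probability at least $q$. This happens infinitely often almost surely. Hence any limit $\bar\mu$ of $\mu_t$ consists of point masses.

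Likelihood ratios are bounded, so $\mu_t\to\bar\mu$ also implies $F_i^{\xi_t}(\mu_{t-1})\to\bar\mu_i$ for all $i$. Every regime occurs infinitely often. For non-polarizing rules, $\bar\mu$ must therefore be unanimous. □

#### A.2.2 The "If" Direction

Let $\theta\in\hat\Theta$, and choose $\gamma>0$ with $\mathcal D(k,\theta)<-2\gamma$ for all $k$. By (3), there is $L$ such that $\|e_{t+1}^k\|\le\gamma$ whenever $m_t\ge L$. The variables
$$I_u=\inf_{t\ge u}\min_k\big[z_{u,t}^k-2\gamma(t-u)\big]$$
are identically distributed, and are almost surely finite by (6). Choose $R>0$ with $\mathbb P(I_0\ge-R)>0$, and let $T$ be the date that Assumption 2 gives for confidence $L+R$.

Conditional on the regimes, the event $\{m_T\ge L+R\}$ has probability at least $q^T$ and is independent of $I_T$. Its intersection with $\{I_T\ge-R\}$ thus has positive probability. On that intersection, (4), (5) and induction give
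$$m_t\ge L+R+\min_kz^k_{T,t}-\gamma(t-T)\ge L+\gamma(t-T)$$
for all $t\ge T$. Hence $\mu_t\to\delta_\theta$. □

#### A.2.3 The "Only If" Direction

In Lemmas 2–4 the regime sequence is arbitrary and fixed, and only the signals are random. Constants depend only on $B,\kappa,q,|K|$ and the parameters named. Let $\phi(x)=\min\{1,e^{-x}\}$.

**Lemma 2 (Fluctuations).** *Let $Z=\min Z^k_{u,u+W}(y)$ for any $k,u,y$, and let $\ell=\sqrt W$.*

*(a) For every $R>0$ there is $\beta(R)>0$ such that, for $W$ above a constant,*
$$\mathbb P(Z\le\mathbb EZ-R\ell)\ge\beta(R).$$

*(b) For every $\lambda>0$ there is $C_1$ such that, for $W$ above a constant,*
$$\mathbb P(Z\le2\ell)\le C_1\,\mathbb P(Z\le-\ell)+\lambda\,\mathbb E\phi(Z/\ell).$$

*Proof.* Changing one signal profile changes $Z$ by at most $2B$. McDiarmid's inequality therefore applies under any product law.

(a) Since $S$ is a product, there are profiles $s^+$ and $s^-$ with $X^k(s^+)\ge X^k(s^-)+\kappa\mathbf 1$. Replacing one occurrence of $s^+$ by $s^-$ lowers every coordinate by at least $\kappa$, at that date and at all later dates.

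Put $\alpha=(R+2B)/(\kappa\ell)$, and take $W$ large enough that $\alpha\le q$. Let $\tilde{\mathbb P}$ be the product law obtained by moving mass $\alpha$ from $s^+$ to $s^-$ at each of the $W$ dates. The natural coupling makes $\alpha W$ replacements on average, so
$$\tilde{\mathbb E}Z\le\mathbb EZ-(R+2B)\ell.$$
By McDiarmid's inequality, the event in (a) has $\tilde{\mathbb P}$-probability at least $1-e^{-2}>1/2$. Moreover,
$$\mathbb E\left[\Big(\frac{d\tilde{\mathbb P}}{d\mathbb P}\Big)^2\right]=\Big(1+\frac{\alpha^2}{l^*(s^+)}+\frac{\alpha^2}{l^*(s^-)}\Big)^W\le\exp\frac{2(R+2B)^2}{\kappa^2q}.$$
Cauchy–Schwarz gives (a) with $\beta(R)=\frac14\exp(-2(R+2B)^2/(\kappa^2q))$.

(b) Let $x=\mathbb EZ/\ell$. If $x>2$, McDiarmid's inequality gives
$$\mathbb P(Z\le2\ell)\le e^{-(x-2)^2/(2B^2)},\qquad\mathbb E\phi(Z/\ell)\ge\tfrac12e^{-x-2B}.$$
So there is a constant $R>2$ such that the last term in (b) alone suffices when $x\ge R$. When $x<R$, part (a) gives $\mathbb P(Z\le-\ell)\ge\beta(R+1)$. Take $C_1=1/\beta(R+1)$. □

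For $\varepsilon>c_\theta(F)$ and all sufficiently large $L$, (3) gives
$$\|e_{t+1}^k\|\le\varepsilon/m_t\quad\text{for all }k\text{, whenever }m_t\ge L.\tag{7}$$

**Lemma 3 (Time at Low Confidence).** *There are positive constants $\varepsilon_1,L_1,C$ with the following property. Suppose (7) holds with $\varepsilon\le\varepsilon_1$ and $L\ge L_1$. Start at any date from any profile, relabel that date $0$, and let $\tau=\inf\{t\geq0:m_t<L\}$. Then for all $x>0$,*
$$\mathbb E\sum_{t<\tau}\mathbf 1_{\{m_t\le x\}}\le Cx^2,\qquad\mathbb E\sum_{t<\tau}\frac{\mathbf 1_{\{m_t\le x\}}}{m_t}\le2Cx.$$

*Proof.* Set $\lambda=1/(32e|K|)$. Take $C_1$ from Lemma 2(b), and choose $L_1\ge1$ so that this part applies for all $\ell\ge L_1$. Put $C_2=1+|K|(C_1+\lambda)$ and $\varepsilon_1=1/(64C_2)$.

Fix a horizon $T$, and define
$$U(x)=\mathbb E\sum_{t<\tau\wedge T}\mathbf 1_{\{m_t\le x\}},\qquad\nu=\sup_{x>0}\frac{U(x)}{x^2}.$$
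Since $U\le T$ and $U(x)=0$ for $x<L$, the number $\nu$ is finite. By Fubini's theorem,
$$\mathbb E\sum_{t<\tau\wedge T}\frac{\mathbf 1_{\{m_t\le x\}}}{m_t}=\frac{U(x)}x+\int_0^x\frac{U(w)}{w^2}\,dw\le2\nu x,\tag{8}$$
$$\mathbb E\sum_{t<\tau\wedge T}e^{-m_t/x}=\int_0^\infty e^{-w}U(xw)\,dw\le2\nu x^2.\tag{9}$$
It suffices to bound $\nu$ independently of $T$.

*Step 1: Bad windows.* Fix an integer $\ell\ge L_1$ and let $W=\ell^2$. For $W\le t<T$, write $u=t-W$ and define
$$H_t=\Big\{t<\tau,\ \sum_{j=u}^{t-1}\frac{\varepsilon}{m_j}\le\ell\Big\},\qquad H_t'=\{u<\tau\}\setminus H_t.$$
On each path, $u<\tau\le t$ holds for at most $W$ values of $t$. On the rest of $H'_t$, we have $t<\tau$ and the sum exceeds $\ell$. Dates with $m_j>\ell$ contribute at most $\varepsilon\ell\le\ell/2$ to it, so the other dates contribute more than $\ell/2$. Each date lies in at most $W$ windows. Markov's inequality and (8) give
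$$\sum_{t=W}^{T-1}\mathbb P(H_t')\le W+\frac{2W}{\ell}\cdot2\varepsilon\nu\ell=(1+4\varepsilon\nu)\ell^2.\tag{10}$$

*Step 2: Comparison with the tail recursion.* Let $Z^k=\min Z_{u,t}^k(Y_u^k)$. On $H_t$, (4) gives $|Z^k-\min Y_t^k|\le\ell$ for all $k$, and $m_t>0$. Consequently,
$$\{t<\tau,\ m_t\le\ell\}\subset H_t'\cup\bigcup_k\{u<\tau,\ Z^k\le2\ell\},$$
$$\{u<\tau,\ Z^k\le-\ell\}\subset H'_t,$$
$$\mathbf 1_{\{u<\tau\}}\,\phi(Z^k/\ell)\le\mathbf 1_{H_t'}+\mathbf 1_{\{t<\tau\}}\,e^{1-m_t/\ell}.$$
The event $\{u<\tau\}$ is known at date $u$. Applying Lemma 2(b) conditionally on the history through $u$ yields
$$\mathbb P(t<\tau,\ m_t\le\ell)\le C_2\,\mathbb P(H_t')+\frac1{32}\,\mathbb E\big[\mathbf 1_{\{t<\tau\}}e^{-m_t/\ell}\big].$$

*Step 3: Closing the estimate.* Sum over $t$, allowing $W$ for the initial dates. By (9) and (10),
$$U(\ell)\le\ell^2\big[1+C_2(1+4\varepsilon\nu)+\nu/16\big]\le\ell^2\big[1+C_2+\nu/8\big].$$
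For real $x\ge L$, take $\ell=\lceil x\rceil\le2x$. It follows that $\nu\le4(1+C_2)+\nu/2$, so $\nu\le C\equiv8(1+C_2)$. Let $T\to\infty$. □

**Lemma 4 (Escape).** *For every $R>0$ there is $c(R)>0$ such that $\mathbb P(\mu_t\to\delta_\theta)=0$ whenever $c_\theta(F)<c(R)$ and $\liminf_t\mathbb Ez^k_{0,t}/\sqrt t<R$ for some $k$.*

*Proof.* Let $\beta=\beta(R+1)$ and $\varepsilon=c(R)=\min\{\varepsilon_1,\beta/(4C+2)\}$. Choose $L\ge L_1$ satisfying (7). Condition on any history through a date $u$, writing $\mathbb P_u$ and $\mathbb E_u$. Let $\tau$ be the first date $t\ge u$ with $m_t<L$.

Put $Z=\min Z^k_{u,u+T}(Y_u^k)$. By (5) and superadditivity,
$$\mathbb E_uZ\le\max Y_u^k+Bu+\mathbb Ez^k_{0,u+T}.$$
The right side is at most $R\sqrt T$ for arbitrarily large $T$. For such $T$, Lemma 2(a) gives $\mathbb P_u(Z\le-\sqrt T)\ge\beta$.

If $Z\le-\sqrt T$ and $\tau>u+T$, then (4) forces $\sum_{t=u}^{u+T-1}\varepsilon/m_t>\sqrt T$. Splitting the dates according to whether $m_t\le\sqrt T$, Lemma 3 gives
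$$\mathbb E_u\sum_{u\le t<\tau\wedge(u+T)}\frac\varepsilon{m_t}\le\varepsilon(2C+1)\sqrt T\le\frac\beta2\sqrt T.$$
By Markov's inequality, $\mathbb P_u(\tau<\infty)\ge\beta/2$.

Thus, for any $w$, the event $\{m_t\ge L\text{ for all }t\ge w\}$ has conditional probability at most $1-\beta/2$ at every date $u\ge w$. By Lévy's zero–one law it is null. Convergence to $\delta_\theta$ requires one of these countably many events. □

We now return to random regimes. The next argument is a superadditive form of the observation in Kesten (1975).

**Lemma 5 (Recurrence).** *Let $\bar z_{u,t}=\mathbb E[z^k_{u,t}\mid\xi_1,\xi_2,\dots]$. If $\mathcal D(k,\theta)\ge0$, then $\liminf_t\bar z_{0,t}\le1$ almost surely.*

*Proof.* The array $\bar z$ is stationary and superadditive, so $\bar z_{0,t}/t\to-\mathcal D(k,\theta)\le0$ by Kingman's theorem. If the claim fails, then for some integer $M\geq1$ the events
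$$\{\bar z_{u,t}>1\text{ for all }t\ge u+M\}$$
have a common probability $\pi>0$. By Birkhoff's theorem, the dates $u$ at which they occur have density $\pi$. List every $M$th such date as $u_0<u_1<\cdots$. Then $u_j/j\to M/\pi$, while superadditivity gives $\bar z_{0,u_j}\ge\bar z_{0,u_0}+j$. This implies $-\mathcal D(k,\theta)\ge\pi/M$, a contradiction. □

Let $c_0$ be the minimum over $\theta$ of the constant $c(1)$ in Lemma 4. Suppose $\theta\notin\hat\Theta$ and $c_\theta(F)<c_0$. By Lemma 5, Lemma 4 applies with $R=1$ to almost every regime sequence. Hence $\mathbb P(\mu_t\to\delta_\theta)=0$, which completes the proof of Theorem 1. □

### A.3 Proof of Corollary 2

Let $\theta\in\hat\Theta$ and $\lambda>0$. Use irreducibility in the argument of Section A.2.2. It shows that the conditional probability of $\mu_t\to\delta_\theta$ is bounded away from zero whenever $\max_iv_{i,t}(\theta)\ge\lambda$. By Lévy's zero–one law, almost surely either $\mu_t\to\delta_\theta$ or $\max_iv_{i,t}(\theta)\to0$. With two states, the second case is convergence to the other state. Theorem 1(i) identifies which limits have positive probability. □

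### A.4 Proof of Theorem 2

For a common aggregator, all $g_i^\xi$ equal one function $g$, and the coordinates of $e_t^k$ are equal. We treat $e_t^k$ as a scalar. Define
$$y_k(\mu)=g\Big(\big(\log\tfrac{\mu_i(\theta)}{\mu_i(k)}\big)_i\Big)\ge m_\theta(\mu),\qquad y_{k,t}=y_k(\mu_t),\qquad\zeta_k(s)=g(X^k(s)).$$
For $t\ge1$,
$$y_{k,t+1}=y_{k,t}+e_{t+1}^k+\zeta_k(s_{t+1}),\qquad m_t\ge\min_ky_{k,t}-2B.\tag{11}$$
Here $|\zeta_k|\le B$, $\mathbb E\zeta_k=-\mathcal D(k,\theta)$, and $\operatorname{Var}\zeta_k=\sigma_k^2$. Since $\zeta_k(s^+)\ge\zeta_k(s^-)+\kappa$, we have $c^*>0$. Let $K_0$ be the set of tied rivals, those with $\mathbb E\zeta_k=0$. The others have $\mathbb E\zeta_k>0$. We write $\Delta$ for a one-period increment.

#### A.4.1 Part (i)

Choose $c_\theta(F)<c<c'<c^*$, and let $x_t=\min_{k\in K_0}y_{k,t}$. Call a date $t\ge1$ *regular* if $x_t=\min_{k\in K}y_{k,t}\ge L$. On $\{\mu_t\to\delta_\theta\}$ we have $y_{k,t}/t\to\mathbb E\zeta_k$ almost surely, so all late dates are regular.

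For $L$ large, (3) and (11) give $|e_{t+1}^k|\le c/x_t$ at regular dates. Dropping time subscripts, Taylor's formula then gives, for $k\in K_0$,
$$\mathbb E_t\Delta\log y_k\le\frac c{xy_k}-\frac{\sigma_k^2}{2y_k^2}+O(y_k^{-3})\le\frac c{xy_k}-\frac{c'}{y_k^2}.$$

For $a>0$, put $V=-a^{-1}\log\sum_{k\in K_0}y_k^{-a}$ and $\rho_k=x/y_k\in(0,1]$. By Jensen's inequality, $\Delta V$ is at most the average of the $\Delta\log y_k$ with weights proportional to $\rho_k^a$. Hence
$$x^2\,\mathbb E_t\Delta V\le\frac{\sum_{k\in K_0}\rho_k^{a+1}(c-c'\rho_k)}{\sum_{k\in K_0}\rho_k^a}.$$
One term of the numerator equals $c-c'<0$. A positive term requires $\rho_k<c/c'$, and so is at most $c(c/c')^{a+1}$. For $a$ large, the numerator is therefore negative.

Start at any regular date and stop at the first irregular one. The stopped $V$ is a supermartingale bounded below, so it has a finite limit almost surely. But $V\to\infty$ if $\mu_t\to\delta_\theta$. Taking a union over starting dates proves (i). □

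#### A.4.2 Part (ii)

*Step 1: The rule.* Label as $1$ a tied rival with $\sigma_1^2=2c^*$, and let $J=K_0\setminus\{1\}$. Choose $a\in(0,1)$ with $(1+a)c^*<c$. For $y\in\mathbb R^K_{++}$, write $x=y_1$ and
$$A=x^{-a},\qquad Q=\sum_{k\in J}(x/y_k)^2,\qquad\chi=\frac{A-Q}{A+Q}.$$
Set $b_1=c\chi/x$, $b_k=c/x$ for $k\in J$, and $b_k=0$ for $k\notin K_0$.

Let $F^0$ be the normalized rule with mean $G$, and let $L\ge c+1$ be large. Put $F=F^0$ when $m_\theta\le L-1$. Otherwise let $\psi=\min\{1,m_\theta-L+1\}$ and define $F$ by
$$\log\frac{F(\mu)(\theta)}{F(\mu)(k)}=(1-\psi)\log\frac{F^0(\mu)(\theta)}{F^0(\mu)(k)}+\psi\,\big[y_k(\mu)+b_k(y(\mu))\big].$$

This rule is continuous. The log odds of $F^0$ are $y_k+O(e^{-m_\theta})$, and $|b_k|\le c/m_\theta$. Near other states $F=F^0$. Thus $F$ has tail $G$ and $c_\theta(F)\le c$.

As $L\to\infty$, all log odds of $F$ approach those of $F^0$ uniformly. So for large $L$, a period of good news for any state raises confidence in it by at least a fixed positive amount. Hence $F$ is irreducible.

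Put $L'=L+2B$. By (11), whenever $t\ge1$ and $\min_ky_{k,t}\ge L'$,
$$y_{t+1}=y_t+b(y_t)+\zeta(s_{t+1}),\qquad|b_k(y_t)|\le1.\tag{12}$$

*Step 2: A supermartingale.* Define
$$V=A+Q+\sum_{k\in J}y_k^{-a/4}.$$
On $\{V\le\gamma\}$, we have $x\ge\gamma^{-1/a}$ and $x/y_k\le\sqrt\gamma$ for $k\in J$. Below, $o(1)$ is uniform on this set as $\gamma\to0$. The tied increments $\zeta_k$ are bounded and have mean zero, so Taylor's formula under (12) gives
$$x^2\,\mathbb E_t\Delta A=aA\big[(1+a)c^*-c\chi+o(1)\big],$$
$$x^2\,\mathbb E_t\Delta Q=2Q\big[c^*+c\chi+o(1)\big],$$
$$x^2\,\mathbb E_t\Delta y_k^{-a/4}=-\tfrac a4\big[c+o(1)\big]\,x\,y_k^{-1-a/4}\qquad(k\in J).\tag{13}$$
In the second line, the terms involving $\Delta y_k$ contribute $O(x/y_k)$ inside the bracket.

The first two lines add up to $(A+Q)[f(\chi)+o(1)]$, where
$$f(\chi)=\tfrac a2(1+\chi)\big[(1+a)c^*-c\chi\big]+(1-\chi)\big[c^*+c\chi\big].$$
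Both $f(1)$ and $f(-1)$ are negative. Choose $\rho>0$ and $\chi_0\in(0,1)$ such that $f\le-2\rho$ when $\chi_0\le|\chi|\le1$. In that range, $x^2\mathbb E_t\Delta V\le-\rho A$ for small $\gamma$.

If $|\chi|<\chi_0$, then $Q/A$ lies between two positive constants. Hence $A+Q=O(x^{-a})$, and $y_k=O(x^{1+a/2})$ for some $k\in J$. For this $k$, the negative term (13) has magnitude at least a constant times
$$x^{1-(1+a/2)(1+a/4)}\ge x^{-7a/8},$$
which dominates $x^{-a}$. In both cases, for $\gamma$ small enough,
$$\mathbb E_t\Delta V\le-\rho\,x^{-2-a}\quad\text{on }\{V\le\gamma\}.\tag{14}$$
Reduce $\gamma$ so that all tied coordinates exceed $L'$ on this set.

Under (12), the tied coordinates evolve without reference to the others. Start them with $V\le\gamma/4$, and stop when $V>\gamma$. By the maximal inequality, they never stop with probability at least $3/4$. On that event, (14) gives $\sum_tx_t^{-2-a}<\infty$ almost surely. So $x_t\to\infty$, and hence all tied coordinates tend to infinity.

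The untied coordinates are random walks with positive drift. If they start high enough, then with probability at least $3/4$ they all stay above $L'$ and tend to infinity. From such a starting point, with probability at least $1/2$, (12) applies forever and $\mu_t\to\delta_\theta$.

*Step 3: Reaching such a point.* Construct a deterministic signal sequence by choosing, at step $t$, a profile $s$ that maximizes $t\,l^*(s)$ minus its number of previous uses. These deficits sum to one before each choice. After it, they sum to zero and all exceed $-1$, so they stay bounded. Hence there is $d$ such that every sum of consecutive values of $\zeta_k-\mathbb E\zeta_k$ along the sequence has absolute value at most $d$.

Let $\bar x=L'+d+B+1$. Choose $M>\bar x+d$ so large that $Q\le A$ whenever $x\le\bar x$ and $y_k\ge M-d$ for all $k\in J$. From any priors, use good news to bring every coordinate above $M$. Then follow the deterministic sequence, restarting the clock at zero.

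While (12) applies, each coordinate other than $x$ stays at least $M-d$. Also $b_1\ge0$ whenever $x\le\bar x$, so $x$ stays at least $\bar x-(B+1)-d=L'$. By induction, (12) applies forever. Since $x_t=O(t)$, we have $\sum_t1/x_t=\infty$. Therefore $y_{k,t}\to\infty$ for every $k\ne1$, and
$$x_t=x_0+c\sum_{j<t}\frac{\chi_j}{x_j}+O(1).\tag{15}$$

Suppose $\liminf_t(A_t+Q_t)>0$. Since $A_t^{2/a}Q_t=\sum_{k\in J}y_{k,t}^{-2}\to0$, we get $\min\{A_t,Q_t\}\to0$, and so $|\chi_t|\to1$. If $J$ is empty, $\chi_t=1$. Otherwise $\log(Q_t/A_t)$ has bounded increments, so $\chi_t$ eventually has constant sign.

If $\chi_t\to-1$, then (15) gives $x_t\to-\infty$, which is impossible. If $\chi_t\to1$, then $x_t\to\infty$ and eventually $Q_t\le A_t\to0$, contrary to the supposition.

Thus $\liminf_tV_t=0$, while the untied coordinates tend to infinity. A finite initial part of this signal history therefore reaches a starting point for Step 2, and every finite history has positive probability. □

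### A.5 Proof of Proposition 1

If the conclusion fails for a rival $k$, then $\liminf_t\mathbb Ez_{0,t}^k/\sqrt t<R$ for some $R>0$. Since $c_\theta(F)=0<c(R)$, Lemma 4 gives $\mathbb P(\mu_t\to\delta_\theta)=0$. □
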